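# Tight Decomposition Functions from Linearly Many Evaluations: A Smoothed Analysis on Narrow Intervals with Applications to Reachability and Set Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight mixed-monotone decomposition function gives the exact range of each component of a vector field on an interval. Evaluating it is NP-hard, even for bilinear maps on arbitrarily narrow intervals. This paper shows that a random linear part removes this obstacle below an explicit interval width.

Let $F(z)=g(z)+\xi^\top z$ on a fixed interval of diameter $h$ in $\mathbb R^n$. The map $g$ has known second-order bounds, and the $\xi_j$ are independent with densities at most $\phi$. Let $\Lambda$ be the largest row sum of the second-order bounds, after every nonzero or diagonal entry has been raised to at least the largest diagonal entry. If $g$ is multi-affine and $\phi h\Lambda\le 2^{-10}$, we compute the exact range with $O(n)$ expected evaluations of $F$, whatever the degree or sparsity of $g$. If $g$ has a Lipschitz gradient and $\phi h\Lambda\le 2^{-14}$, each bit of accuracy costs $O(n)$ further expected evaluations. The enclosure and its accuracy are guaranteed for every $\xi$, and only the cost is random. At $\phi h\Lambda=16$, exponentially many evaluations can be necessary.

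## I. Introduction

Mixed monotonicity reduces the propagation of a set of states to the simulation of one embedding system of twice the dimension. The quality of the resulting bounds depends on a decomposition function. The best one is known [2], [3], but each of its values is the solution of a nonconvex global optimization problem. Khajenejad and Yong [1] therefore ask for decomposition functions that are both *tight* and *tractable*. The class for which they record both properties is that of Jacobian sign-stable (JSS) maps, in which no partial derivative changes sign. In high dimension this is a severe requirement, because it must hold for all $n$ derivatives at once.

*Literature review.* The constructions in [4] and [1] obtain explicit formulas by giving up tightness. The remainder form of [1] subtracts a linear map that makes the vector field JSS, and optimizes over as many as $2^n$ such maps. Higher-order forms are available in one and two variables [5], [6]. In growing dimension, the range of a quadratic on an interval of diameter $h$ is NP-hard to approximate within a small multiple of $h^2$ [7].

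It is also known that range computation is almost always easy on sufficiently narrow intervals [8], where the monotonicity test [9] fixes every variable. In the model studied here, a union bound gives sign stability only when $\phi h\Lambda=O(1/n)$. At widths independent of $n$, the monotonicity test can leave a constant fraction of the variables free and mutually coupled (Example 1).

Our model is that of smoothed analysis [10], with the bounded-density perturbations of Beier and Vöcking [11]. The closest algorithmic result is due to Gamarnik, Goldberg and Weber [12]. They give approximation schemes, accurate with high probability, for binary pairwise objectives with random rewards on graphs of bounded degree $\Delta$. For uniform rewards they require a coupling-to-field ratio of order $\Delta^{-2}$. Helmuth et al. [13] approximate partition functions in strong random fields on bounded-degree and sparse random graphs. Both analyses rely on sparsity.

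*Contribution.* The results below assume known second-order bounds and a random linear part that is independent of the interval.

1. For multi-affine maps with $\phi h\Lambda\le2^{-10}$, we evaluate the tight decomposition function *exactly* with $O(n)$ expected function calls. The nonlinear part may be adversarial, dense and of any degree.
2. For maps with Lipschitz gradient and $\phi h\Lambda\le2^{-14}$, we evaluate it to any guaranteed accuracy, at a cost logarithmic in that accuracy.
3. We show that the width condition in 2) is optimal up to a constant factor for methods that use point evaluations and second-order bounds.
4. We apply these results to reachability and to set inversion with a scalar measurement. For quadratic maps with invertible Hessian, a random position of the interval can replace the random linear part.

The algorithm applies a block version of the monotonicity test, related to dead-end elimination [14], while admitting weaker and weaker couplings into the blocks. The main difficulty is to show that the blocks stay small, although the variables that remain free are highly dependent. We adapt Dhar's burning procedure [15], in its edge-by-edge form [16], to assign one outgoing arc to each such variable. Arcs play a similar role in the linear threshold model [17].

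## II. Background and Problem Formulation

### A. Notation

Let $V=\{1,\dots,n\}$. An interval $\mathbb I\mathcal Z=[\underline z,\overline z]\subset\mathbb R^n$ has sides $d_j=\overline z_j-\underline z_j$ and diameter $h=\max_jd_j$. Coordinates with $d_j=0$ can be treated as constants, so we assume $d_j>0$.

For $A\subseteq V$, the subvectors of $z$ on $A$ and on its complement are $z_A$ and $z_{-A}$. If $a$ is a vertex of $\mathbb I\mathcal Z$, then $a^R$ is the vertex obtained by moving the coordinates in $R$ to their opposite endpoints. For a matrix $M$, we write $M(j,A)=\sum_{k\in A}M_{jk}$. Costs refer to exact real arithmetic, and all constants in $O(\cdot)$ are absolute.

### B. Definitions and Preliminaries

Consider $x_{t+1}=f(z_t)$, where $z_t\in\mathbb R^n$ collects the state $x_t\in\mathbb R^{n_x}$ and a disturbance $w_t\in[\underline w,\overline w]$.

**Definition 1 (Decomposition Functions).** A map $f_d(z,\hat z)$ is a decomposition function for $f$ if it is nondecreasing in $z$, nonincreasing in $\hat z$, and $f_d(z,z)=f(z)$.

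**Proposition 1 (Tight Decomposition Functions [2]).** *For continuous $f$, the tightest decomposition function satisfies*
$$f^O_{d,i}(\overline z,\underline z)=\max_{z\in\mathbb I\mathcal Z}f_i(z),\qquad f^O_{d,i}(\underline z,\overline z)=\min_{z\in\mathbb I\mathcal Z}f_i(z).$$

In continuous time, the same problems are solved with the $i$-th coordinate fixed [3]. In both cases it suffices to maximize one scalar function $F=\pm f_i$ over an interval.

### C. Modeling Framework and Problem Statement

We consider
$$F(z)=g(z)+\xi^\top z,\qquad z\in\mathbb I\mathcal Z. \tag{1}$$

**Assumption 1.** The map $g$ is continuously differentiable, and a symmetric nonnegative matrix $H$ is known such that
$$|\partial_jg(z)-\partial_jg(z')|\le\sum_kH_{jk}|z_k-z'_k|\qquad\text{for all }j\in V\text{ and }z,z'\in\mathbb I\mathcal Z .$$

**Assumption 2.** The $\xi_j$ are independent and have densities bounded by $\phi$. The map $g$, the matrix $H$ and the interval do not depend on $\xi$.

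If $H=0$, then $F$ is affine and $n+1$ evaluations determine it. We therefore take $H\ne0$.

**Definition 2 (Coupling Constant).** Let
$$\mu=\max_jH_{jj},\qquad \Lambda=\mu+\max_j\sum_{k\ne j:\,H_{jk}>0}\max\{H_{jk},\mu\},\qquad \eta=\phi h\Lambda .$$

For multi-affine maps, which are affine in each variable separately, we always take $\mu=0$. The constant $\Lambda$ is bounded independently of $n$ in each of the following cases:

- multi-affine maps with bounded row sums of $H$;
- maps with bounded entries of $H$ and boundedly many nonzero entries per row;
- mean-field maps, for which all entries of $H$ are $O(1/n)$.

It does grow with $n$ when dense coupling is combined with pure second derivatives of order one. For that case we obtain a weaker conclusion, Corollary 1.

**Problem 1.** Given $H$ and access to values of $F$, compute $\max_{\mathbb I\mathcal Z}F$ exactly, or bound it from above within a prescribed error. The answer must be valid for every $\xi$, and the expected cost should be small.

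## III. Main Results

### A. Evaluating the Tight Decomposition Function

Fix a tolerance $\varepsilon>0$. If $\mu=0$, we also allow $\varepsilon=0$. Let $r_\varepsilon$ be the least integer $r\ge0$ with $n\mu h^24^{-r}\le8\varepsilon$.

**Theorem 1 (Tight Decomposition at Linear Expected Cost).** *Suppose that Assumption 1 holds.*

*(i) For every $\xi$, Algorithm 1 below returns a number $\overline F$ with*
$$\max_{\mathbb I\mathcal Z}F\le\overline F\le\max_{\mathbb I\mathcal Z}F+\varepsilon .$$
*If $\mu=0$, it returns the exact maximum.*

*(ii) If Assumption 2 holds, $\mu=0$ and $\eta\le2^{-10}$, then it uses $O(n)$ evaluations of $F$ and $O(n^2)$ other operations in expectation.*

*(iii) If Assumption 2 holds and $\eta\le2^{-14}$, then it uses $O(n+nr_\varepsilon)$ evaluations and $O(n^2+nr_\varepsilon)$ other operations in expectation.*

The algorithm needs neither $\phi$ nor the splitting (1). To describe it, set $W_{jk}=h\max\{H_{jk},\mu\}$ if $j\ne k$ and $H_{jk}>0$, and $W_{jk}=0$ otherwise. Let $\tau_\ell=2^{-\ell}h\Lambda$, and let $L$ be the first $\ell\ge0$ for which all positive entries of $W$ exceed $\tau_\ell$. These entries are at least $h\mu$, and so is $\tau_0$. Hence
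$$\phi\,W(j,V)\le\eta,\qquad \tau_\ell\ge h\mu/2\quad(0\le\ell\le L). \tag{2}$$

At *level* $\ell$, write $\tau=\tau_\ell$ and split
$$M:=W+\tau I=W^s+W^w,$$
where $W^s$ contains the entries larger than $\tau$ and $W^w$ contains the others. An arc $(j,k)$ is *strong* if $W^s_{jk}>0$ and *weak* if $W^w_{jk}>0$. In particular, every loop $(j,j)$ is weak. The *clusters* of a set $U\subseteq V$ are the connected components of the graph of strong arcs on $U$.

For $j\in U$, let $\beta_j$ be the least number $2^i\tau$, with $i\ge0$ an integer, that is at least $W^w(j,U)$. Since $\tau\le W^w(j,U)\le\tau+h\Lambda$,
$$W^w(j,U)\le\beta_j\le2W^w(j,U),\qquad \beta_j/\tau\in\{1,2,4,\dots,2^{\ell+1}\}. \tag{3}$$
The *label* of a cluster $C$ is the pair $(C,(\beta_j)_{j\in C})$.

> **Algorithm 1 (Tight Decomposition Function).** Start with $U=V$ and $y=\underline z$.
>
> *Phase 1: fixing variables.* For $\ell=0,\dots,L$, stopping if $U$ becomes empty, repeat the following while some cluster $C$ of $U$ has a label not yet tested at this level.
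>
> 1. Evaluate $F$ at the $2^{|C|}$ vertices that agree with $y$ outside $C$. Let $a$ be a best one.
> 2. Search for a nonempty $A\subseteq C$ such that
> $$F(a)-F(a^R)>\sum_{j\in R}d_j\big(W^s(j,C\setminus A)+\beta_j\big)\quad\text{for all }\emptyset\ne R\subseteq A. \tag{4}$$
> 3. If one exists, set $y_A\leftarrow a_A$ and $U\leftarrow U\setminus A$.
>
> *Phase 2: subdivision.* For each cluster $C$ of the remaining set $U$ at level $L$, let $F_C(z_C)=F(z_C,y_{-C})$. Perform rounds $r=0,\dots,r_\varepsilon$.
>
> 1. Put $\delta=2^{-r}h$ and $e_C=\mu|C|\delta^2/8$. Halve each side $j\in C$ as few times as possible to obtain pieces of length $\delta_j\le\delta$. This defines a grid of cells.
> 2. List the cells contained in those kept in round $r-1$. In round $0$, list the only cell.
> 3. Evaluate $F_C$ at the vertices of the listed cells, and let $v_C$ be the largest value.
> 4. Keep the cells having a vertex of value at least $v_C-e_C$.
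>
> Return $\overline F=F(y)+\sum_C\big(v_C+e_C-F(y)\big)$, using the values from the last round.

We prove Theorem 1 through a sequence of lemmas. The first two concern correctness and involve no probability.

### B. Correctness

**Lemma 1 (Second-Order Bounds).** *For $z,z'\in\mathbb I\mathcal Z$ and $A\subseteq V$,*
$$\big|F(z)-F(z'_A,z_{-A})-F(z_A,z'_{-A})+F(z')\big|\le\sum_{j\in A,\,k\notin A}H_{jk}|z_j-z'_j|\,|z_k-z'_k|. \tag{5}$$
*If $\zeta\in\mathbb I\mathcal Z$ is a random vector with independent coordinates and mean $z$, then, with $\xi$ fixed,*
$$F(z)\le\mathbb E\,F(\zeta)+\tfrac12\sum_jH_{jj}\operatorname{Var}\zeta_j. \tag{6}$$

*Proof.* For (5), integrate the gradient along the segment from $z'_A$ to $z_A$, once with the other coordinates at $z_{-A}$ and once at $z'_{-A}$, and subtract. For (6), observe that $F(z)+\frac12\sum_jH_{jj}z_j^2$ is convex in each variable, and apply Jensen's inequality to one variable at a time. ∎

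**Lemma 2 (Fixed Variables Are Optimal).** *Throughout Phase 1, the face $X=\{z\in\mathbb I\mathcal Z:z_{-U}=y_{-U}\}$ contains every maximizer of $F$ over $\mathbb I\mathcal Z$ and every maximizer of $F$ over the vertices.*

*Proof.* This holds initially. Suppose that $A$ satisfies (4), and take $z\in X$ with $z_A\ne a_A$. Put $u_j=|z_j-a_j|$. Let $R\subseteq A$ contain each $j$ independently with probability $u_j/d_j$. Then $a^R$ has mean $(z_A,a_{-A})$, and its $j$-th coordinate has variance at most $hu_j$ for $j\in A$. Since $R$ is nonempty with positive probability, (6), (2) and (4) give
$$F(z_A,a_{-A})-F(a)<\sum_{j\in A}u_j\big(\tau-W^s(j,C\setminus A)-\beta_j\big)\le-\sum_{j\in A}u_jW(j,U\setminus A).$$
The last step uses $\beta_j\ge\tau+W^w(j,U\setminus A)$ and the absence of strong arcs from $C$ to $U\setminus C$.

The points $z$ and $a$ agree outside $U$, so (5) now yields $F(z)<F(a_A,z_{-A})$. The improved point is a vertex whenever $z$ is. Thus $z$ is a maximizer of neither kind. ∎

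### C. Stalled Sets

Assumption 2 holds from here through Lemma 7. The best vertex $x^*$ is almost surely unique, so
$$E(R):=F(x^*)-F\big((x^*)^R\big)>0\qquad\text{for }R\ne\emptyset .$$
Fix a level $\ell$, and let $U_\ell$ be the set $U$ at its end, with $U_\ell=\emptyset$ if Phase 1 has already stopped. This set depends on the whole history of the algorithm. We enclose it in a set that does not.

**Definition 3 (Stalled Sets).** Let $Z\subseteq V$. A set $T\subseteq V\setminus Z$ is *$Z$-stalled* if every nonempty $A\subseteq T$ contains a nonempty $R$ with
$$E(R)\le4\sum_{j\in R}d_j\big(W^s(j,T\setminus A)+W^w(j,T\cup Z)\big). \tag{7}$$

The union of two $Z$-stalled sets is $Z$-stalled. Indeed, if $A$ meets one of them, say $T_1$, apply (7) to $A\cap T_1$ and enlarge the right-hand side. Hence there is a largest $Z$-stalled set $S(Z)$. Write $S=S(\emptyset)$.

**Lemma 3.** *$U_\ell\subseteq S$.*

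*Proof.* Let $C$ be a cluster of $U_\ell$. Its final label was tested without success at some moment. Let $U'$ be the free set and $a$ the selected vertex at that moment. By Lemma 2, $a$ and $x^*$ agree outside $U'$.

Take $\emptyset\ne A\subseteq C$, and for $j\in A$ put
$$t_j=W^s(j,C\setminus A)+\beta_j\ge W(j,U'\setminus A).$$
If $a_A=x^*_A$, choose an $R$ that violates (4). Applying (5) to $x^*$ and $a^R$ gives
$$E(R)\le F(a)-F(a^R)+\sum_{j\in R}d_jt_j\le2\sum_{j\in R}d_jt_j .$$
Otherwise, let $R=\{j\in A:a_j\ne x_j^*\}$. Applying (5) to $x^*$ and $a$ gives
$$E(R)\le F(a^R)-F(a)+\sum_{j\in R}d_jt_j\le\sum_{j\in R}d_jt_j,$$
by the choice of $a$.

Since $\beta_j\le2W^w(j,U_\ell)$, both cases give (7) with $T=U_\ell$ and $Z=\emptyset$. For an arbitrary nonempty $A\subseteq U_\ell$, apply this to its intersection with a cluster that it meets. So $U_\ell$ is $\emptyset$-stalled. ∎

The next lemma is what allows dense coupling. If $Z$ is a union of clusters of $S$, it expresses all of $S$ through values $E(R)$ with $R$ disjoint from $Z$.

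**Lemma 4 (Decoupling).** *If $Z$ is a union of clusters of $S$, then $S=Z\cup S(Z)$.*

*Proof.* No strong arc joins $Z$ to $S\setminus Z$. Therefore $S\setminus Z$ is $Z$-stalled, and $S\subseteq S':=Z\cup S(Z)$.

Conversely, let $\emptyset\ne A\subseteq S'$. If $A$ meets $S$, apply the defining property of $S$ to $A\cap S$. Otherwise $A\subseteq S(Z)$, because $Z\subseteq S$, and we apply the defining property of $S(Z)$. In both cases, enlarging the right-hand side gives (7) with the pair $(T,Z)$ replaced by $(S',\emptyset)$. Thus $S'$ is $\emptyset$-stalled, and $S'\subseteq S$. ∎

### D. Cluster Sizes

For $J\subseteq S$, we construct a map $\pi^J:S\to S$. Phase 1 needs only $J=\emptyset$, and Phase 2 needs the general case.

Set $\pi^J(j)=j$ on $J$. Then treat each cluster $C$ of $S$ separately, starting with $A=C\setminus J$ and loads $t_j=0$. An arc $(j,k)$ with $j\in A$ is *available* if it is weak and $k\in S$, or if it is strong and $k\in C\setminus A$. While $A\ne\emptyset$, do the following.

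1. Take the lexicographically first available arc $(j,k)$ that has not been used, and add $4M_{jk}$ to $t_j$.
2. If some nonempty $R\subseteq A$ now has $E(R)\le\sum_{i\in R}d_it_i$, remove $j$ from $A$ and set $\pi^J(j)=k$.

Before each step,
$$E(R)>\sum_{i\in R}d_it_i\qquad\text{for all }\emptyset\ne R\subseteq A. \tag{8}$$
This holds initially. A step changes only $t_j$, and it removes $j$ if a violation appears.

An unused available arc always exists. Otherwise every $j\in A$ would have load $4\big(W^s(j,S\setminus A)+W^w(j,S)\big)$, and (8) would contradict (7). Hence $\pi^J$ is defined on all of $S$.

A strong arc of $\pi^J$ points either into $J$ or to an index of the same cluster that was removed earlier. Consequently, *every cycle of $\pi^J$ contains a weak arc*.

**Lemma 5 (Probability of Prescribed Arcs).** *Fix $J\subseteq Z\subseteq V$, a choice $b$ of endpoints for the coordinates in $Z$, and a map $\pi:Z\to Z$. Let $\mathcal E$ be the event that $Z$ is a union of clusters of $S$, that $x^*_Z=b$, and that $\pi^J=\pi$ on $Z$. Then*
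$$\mathbb P\big(\mathcal E\mid\xi_{-Z},\xi_J\big)\le\prod_{j\in Z\setminus J}4\phi M_{j\pi(j)}.$$

*Proof.* Let $x^b$ be the best vertex among those equal to $b$ on $Z$. It is determined by $b$ and $\xi_{-Z}$, and it equals $x^*$ on $\mathcal E$. So on $\mathcal E$,
$$E(R)=c_R+\sum_{i\in R}\sigma_id_i\xi_i, \tag{9}$$
where the numbers $c_R$ and the signs $\sigma_i$ are determined by $b$ and $\xi_{-Z}$.

The set $S(Z)$ depends only on the values $E(R)$ with $R\cap Z=\emptyset$. By (9) and Lemma 4, the conditioning therefore leaves only one possible value of $S$ on $\mathcal E$. Given this value, $\pi$ determines the entire procedure on each cluster in $Z$, because the arcs are selected by a fixed rule and $j$ is removed exactly when $(j,\pi(j))$ is used. In particular, the successive sets $A$ and loads $t$ are fixed.

Consider the step that removes $j$, and let $A,t$ be the values just before it. By (8), a violating set must contain $j$. Thus
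$$0<\min_{R:\,j\in R\subseteq A}\Big(E(R)-\sum_{i\in R}d_it_i\Big)\le4d_jM_{j\pi(j)}.$$
By (9), the minimum equals $\sigma_jd_j\xi_j$ plus a function of the $\xi_i$ whose indices are removed later. Given those, $\xi_j$ is confined to an interval of length $4M_{j\pi(j)}$. Integrating the variables in their order of removal proves the claim. ∎

Call a pair $\{j,k\}$ a *link* if $W_{jk}>\tau/2$. Links include the strong pairs of the current level and of the next one. For $v\in S$, let $Z_v^J$ be the set of indices reachable from $v$ by arcs of $\pi^J$ and by links within $S$. It is a union of clusters of $S$. Together with the restriction of $\pi^J$, it is admissible in the following sense.

**Definition 4.** A pair $(Z,\pi)$, with $v\in Z$ and $\pi:Z\to Z$, is *admissible for $v$* if every cycle of $\pi$ contains a weak arc, and the arcs of $\pi$ together with the links within $Z$ form a connected undirected graph on $Z$.

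**Lemma 6 (Counting).** *For every $v\in V$ and $s\ge1$,*
$$\sum_{\substack{(Z,\pi)\text{ admissible for }v\\|Z|=s}}\ \prod_{j\in Z}\phi M_{j\pi(j)}\le2^{-\ell}\eta\,(24\eta)^{s-1}.$$

*Proof.* Suppose that the graph of $\pi$ has $c$ components. Each contains exactly one cycle. Delete a weak arc from each cycle, which leaves a forest, and add $c-1$ links to obtain a spanning tree $\mathcal T$ of $Z$. Deleted arcs have weight at most $\tau$, while links have weight above $\tau/2$. Therefore
$$\prod_{j\in Z}\phi M_{j\pi(j)}\le\phi\tau\,2^{c-1}\prod_{\{j,k\}\in\mathcal T}\phi W_{jk}.$$

The map $\pi$ can be recovered from $\mathcal T$, the added links and the deleted arcs, by orienting each component of the forest toward the tail of its deleted arc. A component of size $m$ allows at most $m^2\le4^{m-1}$ choices of deleted arc. The total factor attached to a given tree is thus at most
$$\phi\tau\sum_{c=1}^s\binom{s-1}{c-1}2^{c-1}4^{s-c}=\phi\tau\,6^{s-1}.$$

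Every tree on $s$ indices containing $v$ is a labeling of one of at most $4^{s-1}$ rooted plane trees, with the root labeled $v$. For each shape, summing over labels from the leaves inward gives total weight at most $\eta^{s-1}$, by (2). Finally, $\phi\tau=2^{-\ell}\eta$. ∎

Apply Lemma 5 with $J=\emptyset$, sum over the $2^s$ choices of $b$, and use Lemma 6. At level $\ell$ this gives
$$\mathbb P\big(v\in S,\ |Z_v^\emptyset|=s\big)\le8\eta\,2^{-\ell}(192\eta)^{s-1}. \tag{10}$$
The bound decays geometrically in both the size and the level, and it does not involve $n$.

### E. Cost of Subdivision

Suppose $\mu>0$, and fix a round $r$ of Phase 2. Call a grid point $z_C$ *good* if $F_C(z_C)\ge\max F_C-2e_C$. Let $N_r(C)$ be the number of good points.

**Lemma 7 (Few Good Grid Points).** *If $\eta\le2^{-14}$, then $\mathbb E\sum_C|C|\,8^{|C|}N_r(C)\le n/8$, where the sum is over the clusters of $U_L$.*

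*Proof.* Work at level $L$. Fix $v$, and let $C$ be its cluster when $v\in U_L$. It suffices to show
$$\mathbb E\big[\mathbf 1_{\{v\in U_L\}}8^{|C|}N_r(C)\big]\le1/8.$$

Let $z_C$ be good, and let $J=\{j_1<\dots<j_m\}$ index its coordinates that are not endpoints. Then $\delta/2<\delta_j\le\delta$ for $j\in J$.

Put $p^0=(z_C,x^*_{-C})$. For $i=1,\dots,m$, let $\gamma_i=\partial_{j_i}F(p^{i-1})$, and obtain $p^i$ by moving coordinate $j_i$ one grid step, upward if $\gamma_i\ge0$ and downward otherwise. These points remain in $\mathbb I\mathcal Z$, and
$$F(p^i)-F(p^{i-1})\ge\delta|\gamma_i|/2-\mu\delta^2/2 .$$

Outside $C$, the vertices $x^*$ and $y$ can differ only on $U_L\setminus C$, and $H$ vanishes between this set and $C$. By (5), the increments above are therefore also increments of $F_C$. Their sum is at most $2e_C=\mu|C|\delta^2/4$. Hence
$$\Theta:=e^{|C|/2}\prod_{i=1}^m\exp\Big(1-\frac{|\gamma_i|}{\mu\delta}\Big)\ge1. \tag{11}$$

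Associate with this good point the set $Z=Z_v^J$, the restriction $\pi$ of $\pi^J$, and $b=x^*_Z$. By Lemma 3, $J\subseteq C\subseteq Z$. We bound the expectation by summing $8^{|C|}\mathbb E[\mathbf 1_{\mathcal E}\Theta]$ over all fixed choices of $(Z,\pi,b,C,z_C)$ for which $(Z,\pi)$ is admissible, $C\subseteq Z$, and $\pi$ fixes $J$ pointwise. Here $\mathcal E$ is the event of Lemma 5, and $\Theta$ is computed from $p^0=(z_C,x^b_{-C})$.

For such a fixed choice, $\Theta$ depends only on $\xi_{-Z}$ and $\xi_J$. Given $\xi_{-Z}$, the number $\gamma_i$ equals $\xi_{j_i}$ plus a function of $\xi_{j_1},\dots,\xi_{j_{i-1}}$. Applying Lemma 5, and then integrating $\xi_{j_m},\dots,\xi_{j_1}$ in this order, gives
$$\mathbb E[\mathbf 1_{\mathcal E}\Theta]\le e^{|C|/2}(2e\phi\mu\delta)^{|J|}\prod_{j\in Z\setminus J}4\phi M_{j\pi(j)}.$$

Each coordinate has at most $h/\delta$ interior grid values. After summing over them, an index $j\in J$ contributes
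$$2e\phi\mu h\le4e\phi\tau=e\cdot4\phi M_{j\pi(j)},$$
by (2). Every $j\in Z$ has two choices of $b_j$. It lies outside $C$, or in $C$ at one of two endpoints, or in $J$. Including the factor $(8\sqrt e)^{|C|}$, its total contribution is at most
$$2\big(1+8\sqrt e\,(2+e)\big)\cdot4\phi M_{j\pi(j)}\le512\,\phi M_{j\pi(j)}.$$
Lemma 6 now bounds the expectation by $512\eta\sum_{s\ge1}(12288\eta)^{s-1}\le1/8$. ∎

*Proof of Theorem 1.* (i) By Lemma 2, the maximum is attained on the final face $X$. The matrix $H$ vanishes between distinct clusters of $U_L$, so (5) gives
$$F(z)=F(y)+\sum_C\big(F_C(z_C)-F(y)\big)\qquad(z\in X).$$
By (6), the maximum of $F_C$ on a cell exceeds the best vertex value of that cell by at most $e_C$. A cell containing a maximizer is therefore kept in every round, and
$$v_C\le\max F_C\le v_C+e_C. \tag{12}$$
In the last round $\sum_Ce_C\le\varepsilon$, and this sum is zero if $\mu=0$.

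(ii) Suppose that $v$ lies in a cluster of size at most $s$ at the start of level $\ell$. During that level, its cluster can only shrink and the $\beta_j$ can only decrease. Each change of label thus lowers the positive integer
$$\sum_{j\in C}\big(1+\log_2(\beta_j/\tau)\big),$$
which starts at no more than $s(\ell+2)$ by (3). So at most $s(\ell+2)$ tests at this level involve $v$. Each uses at most $2^s$ evaluations and $O(s^23^s)$ other operations.

At level $0$, all clusters are singletons. At level $\ell+1$, the cluster of $v\in U_\ell$ lies in the set $Z_v^\emptyset$ of level $\ell$, by Lemma 3. By (10), the expected cost of all tests is of order at most
$$n+n\sum_{\ell\ge0}(\ell+3)2^{-\ell}\sum_{s\ge1}s^33^s(192\eta)^{s-1}=O(n),$$
since $576\eta\le9/16$.

Initializing the clusters and maintaining the sums $W^w(j,U)$ costs $O(n^2)$ at level $0$ and $O(n|U_\ell|)$ at level $\ell+1$. By (10), $\mathbb E|U_\ell|=O(2^{-\ell}n)$, so this work totals $O(n^2)$ in expectation.

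Round $0$ of Phase 2 has expected cost $O(n)$, by (10) at level $L$. When $\mu=0$, there are no other rounds.

(iii) The preceding estimates also hold when $\mu>0$. By (12), every cell kept in round $r$ has a good vertex. A grid point belongs to at most $2^{|C|}$ cells. Each cell has at most $2^{|C|}$ children, each with $2^{|C|}$ vertices. Round $r+1$ thus costs $O\big(\sum_C|C|8^{|C|}N_r(C)\big)$, which has expectation $O(n)$ by Lemma 7. ∎

### F. Necessity of the Width Condition

The constants in Theorem 1 have not been optimized. The following result, proved by a standard hidden-vertex argument, shows that the one in (iii) cannot be made large.

**Theorem 2 (Exponential Lower Bound).** *Let $\mathbb I\mathcal Z=[0,1]^n$, let all entries of $H$ equal $16/n$, and let $\xi$ be uniform on $[-\frac12,\frac12]^n$, so that $\eta=16$. Consider an algorithm that knows $H$ and $\xi$, queries values and gradients of $F$, and returns a valid upper bound for every $g$ satisfying Assumption 1.*

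*If a run on $g=0$ makes fewer than $\frac12e^{n/8}$ queries, its output exceeds $\max F$ by at least $n/4$. The true range has width at most $n/2$.*

*Proof.* Fix $\xi$ and the run. For a vertex $a$, put
$$g_a(z)=\frac8n\max\Big\{0,\frac n4-\|z-a\|_1\Big\}^2 .$$
On the cube, $\|z-a\|_1$ is affine with coefficients $\pm1$. Hence $g_a$ satisfies Assumption 1, and $g_a(a)=n/2$.

Choose $a$ uniformly at random. For each queried point $z$, Hoeffding's inequality gives $\mathbb P(\|z-a\|_1\le n/4)\le e^{-n/8}$. With probability greater than $1/2$, therefore, $g_a$ and its gradient vanish at all queried points. By symmetry, with probability at least $1/2$,
$$\xi^\top a\ge\tfrac12\sum_j\xi_j\ge\max_z\xi^\top z-n/4.$$
Some $a$ has both properties. The same run occurs for $g_a$, so its output is at least $\xi^\top a+n/2\ge\max_z\xi^\top z+n/4$. The range for $g=0$ has width $\|\xi\|_1\le n/2$. ∎

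## IV. Comparison with Existing Inclusion Functions

### A. Comparison with Sign Stability

Theorem 1 applies in a regime where the JSS property is exponentially unlikely.

**Example 1.** Let $n$ be even, $\mathbb I\mathcal Z=[-h/2,h/2]^n$, and
$$g(z)=\lambda\sum_{i=1}^{n/2}z_{2i-1}z_{2i}+\sum_{j<k}c_{jk}z_jz_k,\qquad 0<|c_{jk}|\le\frac{\lambda}{2n}.$$
Let the $\xi_j$ be uniform on $[-\frac1{2\phi},\frac1{2\phi}]$, and take $h=2^{-11}/(\phi\lambda)$. Since $\mu=0$ and $\Lambda\le3\lambda/2$, Theorem 1 gives the exact range with $O(n)$ expected evaluations.

The second sum contributes at most $\lambda h/4$ to each partial derivative. Suppose that $|\xi_{2i-1}|$ and $|\xi_{2i}|$ are both below $\lambda h/4$. Then both corresponding derivatives change sign on every face on which the two variables are free, so repeated monotonicity tests never fix either variable.

These events are independent across pairs and have a positive probability that does not depend on $n$. Thus $F$ is JSS with probability $e^{-\Omega(n)}$. With high probability, the monotonicity test leaves $\Omega(n)$ free variables, all coupled to one another.

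### B. Comparison with Remainder Forms

The remainder form of [1] applies to nonsmooth maps and arbitrary widths, which Theorem 1 does not. Its remainder, however, must absorb every sign change of the Jacobian. Theorem 1 yields a remainder form in the sense of [5] whose error contains no mixed derivatives. Its width condition does not involve the diagonal of $H$.

**Corollary 1 (Diagonal Remainder).** *Suppose that Assumptions 1 and 2 hold and $\phi h\max_j\sum_{k\ne j}H_{jk}\le2^{-10}$. Then $O(n)$ expected evaluations give a guaranteed enclosure of $F(\mathbb I\mathcal Z)$ with error at most $\frac18\sum_jH_{jj}d_j^2$ at each endpoint.*

*Proof.* Let $\tilde F$ be the multi-affine interpolant of $F$ at the vertices. It has the form (1) with the same $\xi$. Its mixed derivatives are averages of mixed difference quotients of $F$. By (5), it satisfies Assumption 1 with the diagonal of $H$ set to zero.

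Algorithm 1 evaluates $\tilde F$ only at vertices, where $\tilde F=F$, and finds its exact range. By (6) applied to $\pm F$, we have $|F-\tilde F|\le\frac18\sum_jH_{jj}d_j^2$. The range of $\tilde F$ lies within that of $F$, so widening it by this amount proves the claim. ∎

## V. Applications

Below, $\eta_0=2^{-10}$ for multi-affine maps and $\eta_0=2^{-14}$ otherwise.

### A. Application to Reachability Analysis

Consider $x_{t+1}=G(z_t)+\Xi_tz_t$, where the matrix $\Xi_t$ is known at time $t$. Assume that all entries of all the $\Xi_t$ are independent with densities at most $\phi$. Let each $G_i$ satisfy Assumption 1 on the intervals encountered, with coupling constant at most $\Lambda$. Starting from a fixed initial interval, compute $[\underline x_{t+1},\overline x_{t+1}]$ by applying Algorithm 1 to each component and its negative on $[\underline x_t,\overline x_t]\times[\underline w,\overline w]$.

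**Proposition 2.** *These intervals always contain the reachable states. If $G$ is multi-affine, they coincide with the trajectory of the tight embedding system. Conditionally on the past, any step whose input interval has diameter at most $\eta_0/(\phi\Lambda)$ uses $O(n+nr_\varepsilon)$ expected evaluations per component.*

*Proof.* The first two statements follow by induction from Theorem 1(i) and Proposition 1. The interval at time $t$ depends only on $\Xi_0,\dots,\Xi_{t-1}$. Hence Assumption 2 holds conditionally for each row of $\Xi_t$. ∎

For quadratic maps, the system itself need not be perturbed.

**Proposition 3.** *Let $F(z)=\frac12z^\top Qz+q^\top z$ be fixed, where $Q$ is symmetric with least singular value $s_Q>0$, and take $H_{jk}=|Q_{jk}|$. Let the interval have fixed sides and a center $c\sim\mathcal N(c_0,\sigma^2I)$. The expected cost bounds of Theorem 1 hold whenever $h\le\eta_0\sqrt{2\pi}\,\sigma s_Q/\Lambda$.*

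*Proof.* Up to an additive constant, which does not affect the algorithm's decisions,
$$F(c+u)=\tfrac12u^\top Qu+(Qc+q)^\top u.$$
The vector $Qc+q$ is Gaussian with covariance $\sigma^2Q^2\succeq\sigma^2s_Q^2I$. It has the law of $\xi'+\xi$, where $\xi\sim\mathcal N(0,\sigma^2s_Q^2I)$ is independent of $\xi'$. Condition on $\xi'$ and apply Theorem 1 with $\phi=1/(\sqrt{2\pi}\,\sigma s_Q)$. ∎

### B. Application to Set Inversion

The set inversion algorithm of [1] discards slabs on which an enclosure of the output misses the measurement interval. With exact ranges, the same idea approximates the smallest possible updated interval.

**Proposition 4.** *Let $\nu$ be a scalar multi-affine output map satisfying Assumptions 1 and 2 on $\mathbb I\mathcal Z$, with $\eta\le2^{-10}$. Let $\mathcal S=\{z\in\mathbb I\mathcal Z:\underline y\le\nu(z)\le\overline y\}$, where $\underline y\le\overline y$. For every integer $K\ge1$, $O(Kn^2)$ expected evaluations suffice to decide whether $\mathcal S$ is empty and, if it is not, to enclose it in an interval whose endpoints are within $h/K$ of those of its interval hull.*

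*Proof.* For each coordinate, cut $\mathbb I\mathcal Z$ into $K$ equal slabs. These $nK$ intervals do not depend on $\xi$, so Theorem 1 gives all their ranges at the stated cost. By the intermediate value theorem, the range on a slab meets $[\underline y,\overline y]$ exactly when the slab meets $\mathcal S$. In each coordinate, retain the span from the first such slab to the last. ∎

## VI. Conclusion and Future Work

With a random linear part and an interval of diameter at most a small multiple of $1/(\phi\Lambda)$, the tight decomposition function of a multi-affine map can be evaluated exactly with linearly many expected function calls. For maps with Lipschitz gradient, the expected number of calls is linear per bit of accuracy, and the width condition is optimal up to a constant factor in the evaluation model.

Three limitations remain. First, the constants are small, and no numerical performance is claimed. Second, for dense coupling combined with pure second derivatives of order one, we obtain only Corollary 1 at dimension-independent widths. It would be useful to know whether $\Lambda$ can be replaced by the largest row sum of $H$ in Theorem 1(iii). Third, the cost analysis requires the interval to be independent of the perturbation, so it does not cover a trajectory along which one random matrix is reused. The enclosures and their error bounds remain valid in that case.
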